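# A short proof of finite convergence of the Douglas-Rachford method for a circle and a disc

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Douglas-Rachford algorithm for the unit circle and the closed unit disc centered at $(1,0)$, reflecting first in the circle. We give a short proof of the convergence theorem of Srivastava and Pattanaik, together with an explicit bound. If the starting point $z_0$ is neither the origin nor a point $(x,0)$ with $x\le -1$, then the iteration stops at a point of the intersection after at most $\lceil\|z_0\|\rceil+3$ steps.

**Keywords:** Douglas-Rachford algorithm, finite convergence, nonconvex feasibility problem, projector, reflector.
**Mathematics Subject Classification 2010:** 90C26

## 1 Introduction

The *Douglas-Rachford algorithm (DRA)* looks for a common point of two sets by reflecting in each of them and averaging the result with the current point. It originates in the work of Douglas and Rachford [1] on heat conduction. Its convergence theory for convex sets rests on the work of Lions and Mercier [2].

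Without convexity, global results usually depend on the geometry of the particular sets. For a sphere and a line, Borwein and Sims [3] proved local convergence. Aragón Artacho and Borwein [4] found an explicit region of convergence in a planar case by following the iterates from region to region, and Benoist [5] settled the global question with a Lyapunov function. Conditions for convergence in finitely many steps are given in [6, 7, 8].

Srivastava and Pattanaik [9] studied the unit circle together with a unit disc whose center lies on it. Their main result is that the DRA converges to a common point unless it starts at the origin or on a certain ray, and that convergence is finite once an iterate lies in either closed unit disc. Theirs is the only earlier proof known to us. It has eight lemmas and five propositions, uses a series of numerical bounds and a passage to the limit, and refers to the convex theory for orbits that stay outside both discs.

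The proof below replaces that analysis by two observations. First, each step shortens the iterate by at least one or places it in the unit disc about the origin. Second, inside that disc, successive steps lead to a lens, a sector, a cap and the solution arc. These four sets are nested, and each passage takes a few lines. No limit is taken and no convergence theorem is quoted.

We keep from [9] the last passage, from the cap to the arc, and the device of separating cases by the sign of one coefficient. Special cases of the first passage also appear in [9, Lemmas 4.4, 4.6 and 4.8]. Everything we need from that paper is proved again here.

Section 2 derives a formula for one step, and Section 3 introduces the regions. The theorem is proved in Section 4. The appendix checks that the iterates avoid the origin.

## 2 Preliminaries and Notations

Let $e=(1,0)$ in the Euclidean plane. We seek a point of $A\cap B$, where

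$$A:=\{z : \|z\|=1\},\qquad B:=\{z : \|z-e\|\le 1\}.$$

Write $P_C$ for the closest point projection onto a set $C$, and $R_C:=2P_C-Id$ for the reflector. The Douglas-Rachford operator, the same map as in [9, (2.6)], is

$$T:=\tfrac12(Id+R_BR_A)=Id-P_A+P_BR_A .$$

It is single-valued away from the origin. We use two standard facts [7, Section 2]: for all $v,v'\in\mathbb R^2$,

$$P_Bv=e+\frac{v-e}{\max\{1,\|v-e\|\}},\qquad \|R_Bv-R_Bv'\|\le\|v-v'\|. \tag{2.1}$$

For $z=(x,y)\neq 0$, put

$$\rho:=\|z\|,\qquad u:=z/\rho,\qquad c:=x/\rho,\qquad r:=2-\rho .$$

Then $P_Az=u$ and $R_Az=ru$, and

$$\|ru-e\|^2=1+r(r-2c). \tag{2.2}$$

Further, put

$$\gamma:=\max\{1,\|ru-e\|\},\qquad t:=1-\frac1\gamma\in[0,1),\qquad s:=1-tr .$$

By (2.1) and $z-P_Az=(1-r)u$, we have

$$P_B(ru)=te+\frac r\gamma\,u,\qquad Tz=te+su. \tag{2.3}$$

In particular, $Tz=u$ whenever $ru\in B$, since then $t=0$ and $s=1$. We denote the first coordinate of $Tz$ by $x_+$, so that $x_+=t+sc$.

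## 3 Algorithm

The DRA generates the sequence $z_{n+1}=Tz_n$. We make the same assumption as [9].

**Assumption 3.1.** *The point $z_0$ does not belong to $\Lambda:=\{(x,0) : x\le-1\text{ or }x=0\}$.*

By Proposition 5.1 in the appendix, no $z_n$ then belongs to $\Lambda$. In particular, every $z_n$ is defined and nonzero.

Let $D:=\{z:\|z\|\le1\}$. We use three regions of $D$:

$$\begin{aligned}
K_2&:=\{z\in D : 2x\ge\|z\|^2\} &&\text{(the lens } D\cap B),\\
K_1&:=\{z\in D : 2x\ge\|z\|\} &&\text{(a sector)},\\
K_0&:=\{z\in D : 2x\ge1\} &&\text{(a cap)}.
\end{aligned}$$

They satisfy

$$A\cap B\subset K_0\subset K_1\subset K_2\subset D. \tag{3.1}$$

We shall show that $T$ moves the nonzero points of each of the last four sets into the set on its left.

## 4 Main Results

### 4.1 Convergence of the points lying in $K_0$

The first step is contained in [9, Propositions 4.1 and 4.2].

**Proposition 4.1.** *If $z\in K_0$, then $Tz=u\in A\cap B$. In particular, $T$ fixes every point of $A\cap B$.*

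*Proof.* We have $2c\ge1/\rho\ge2-\rho=r$. Hence $ru\in B$ by (2.2), and $Tz=u\in A$. Also $\|u-e\|^2=2-2c\le1$, because $2c\ge1/\rho\ge1$. ∎

### 4.2 Convergence of the points lying in $D$

We begin with a bound on the norm, valid both inside and outside $D$.

**Lemma 4.1.** *If $z\ne0$, then $\|Tz\|\le\max\{1,\|z\|-1\}$.*

*Proof.* Since $0\in B$, the reflector $R_B$ fixes the origin. By (2.1) it does not increase norms. Therefore

$$\|Tz\|\le\tfrac12\big(\|z\|+\|R_Az\|\big)=\tfrac12\big(\rho+|2-\rho|\big)=\max\{1,\rho-1\}.\qquad ∎$$

**Proposition 4.2.** *Let $z\neq0$.*

1. *If $z\in K_1$, then $Tz\in K_0$.*
2. *If $z\in K_2$, then $Tz\in K_1$.*
3. *If $z\in D$, then $Tz\in K_2$.*

*Proof.* In all three parts $z\in D$, so $1\le r<2$, and $Tz\in D$ by Lemma 4.1. From $x_+=t+sc$ and $1=s+t(2-\rho)$, we obtain

$$2x_+-1=t\rho+s(2c-1). \tag{4.1}$$

**Case 1.** $s<0$.

Here $tr>1$, so $t>\frac12$ and $\gamma>2$. By (2.2), $r(r-2c)>3$, which forces $2c<1$ because $1\le r<2$. Now (4.1) gives $Tz\in K_0$, and all three assertions follow from (3.1).

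**Case 2.** $s\ge0$.

Since $r\ge1$, we have $0\le s\le1-t=1/\gamma$.

(1) If $z\in K_1$, then $2c\ge1$, and (4.1) gives $2x_+\ge1$.

(2) If $z\in K_2$, then $\rho\le2c$, so $r\ge2-2c\ge0$. By (2.2) and $1+r^2\ge2r$,

$$\gamma^2\ge r(2-2c)\ge(2-2c)^2 .$$

Thus $1-2c\le\gamma-1$, and so $s(1-2c)\le(\gamma-1)/\gamma=t$. By (2.3),

$$\|Tz\|\le t+s\le2t+2sc=2x_+ .$$

(3) Since $0\le s\le r/\gamma$, formula (2.3) places $Tz$ on the segment from $te$ to $P_B(ru)$. Both endpoints belong to the convex set $B$. Hence $Tz\in D\cap B=K_2$. ∎

### 4.3 Convergence from any starting point outside $\Lambda$

**Theorem 4.1.** *Let $z_0\notin\Lambda$ and $N:=\lceil\|z_0\|\rceil+3$. Then the sequence $z_{n+1}=Tz_n$ is well defined, $z_N\in A\cap B$, and $z_n=z_N$ for all $n\ge N$.*

*Proof.* All iterates are nonzero by Proposition 5.1. Lemma 4.1 gives $z_m\in D$ for $m=\lceil\|z_0\|\rceil-1$. Propositions 4.2 and 4.1 then give

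$$z_{m+1}\in K_2,\qquad z_{m+2}\in K_1,\qquad z_{m+3}\in K_0,\qquad z_{m+4}\in A\cap B,$$

and $T$ fixes $z_{m+4}=z_N$. ∎

Table 1 shows an orbit that passes through every stage. It is only an illustration.

Table 1: An orbit of the DRA, rounded to four decimals

| $n$ | $z_n$ | Smallest set in (3.1) containing $z_n$ |
|---|---|---|
| 0 | (0.2800, 0.9600) | $D$ |
| 1 | (0.4000, 0.8000) | $K_2$ |
| 2 | (0.4976, 0.7959) | $K_1$ |
| 3 | (0.5303, 0.8474) | $K_0$ |
| 4 | (0.5305, 0.8477) | $A\cap B$ |

**Remark 4.1.** The conclusions of [9] are stated region by region, and they can all be recovered here. A point of $D\setminus\Lambda$ reaches $K_2\setminus\{0\}$, where $x>0$, in one step, and it reaches the cap $K_0$ within three. Apart from the cap, one-step convergence is shown in [9] in two situations.

- If $z\in B\setminus D$, then $0\le r<1<\rho$, so $ru$ and $u$ lie on the segment $[0,z]\subset B$.
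- If $z\in D\setminus\{0\}$ and $ru\in B$, then $u$ lies on the segment $[0,ru]\subset B$.

In both, $Tz=u\in A\cap B$.

**Remark 4.2.** The limit argument in [9, Proposition 4.4] divides by $1/\gamma-1$ after passing to the limit, where $\gamma$ might equal $1$. As written, it does not exclude an orbit that approaches an endpoint of the arc $A\cap B$ without reaching it. Passing through the sector $K_1$ removes this difficulty.

## 5 Appendix

It remains to check that the iteration never meets the origin. The proof uses only Section 2.

**Proposition 5.1.** *If $z\notin\Lambda$, then $Tz\notin\Lambda$.*

*Proof.* Suppose that $y\ne0$. If $s\ne0$, then $Tz=te+su$ is off the $x$-axis. If $s=0$, then $tr=1$, so $Tz=te$ with $t>0$.

Suppose that $y=0$. On the $x$-axis, $P_B$ is the projection onto the segment $[0,2e]$. Hence $T(x,0)=(x+1,0)$ for $-1<x<0$, and $T(x,0)=(\max\{1,x-1\},0)$ for $x>0$. Both points have positive first coordinate. ∎
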